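\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\wt}[1]{\langle #1\rangle}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Controllability of multi-dimensional semilinear heat equations\\ under a growth condition on the primitive of the nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
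\maketitle

\begin{abstract}
Fern\'andez-Cara and Zuazua proved in 2000 that the equation $\partial_ty-\Delta y+g(y)=f1_\omega$ is globally controllable when $g(r)=o(|r|\ln^{3/2}|r|)$. We show that, in dimension $d\ge2$, no pointwise growth condition on $g$ or on $g'$ is needed. It suffices that $g$ be locally Lipschitz and that its primitive be $O(r^2\ln^2|r|)$ at infinity. For bounded initial data, the equation is then approximately controllable, and exactly controllable to bounded trajectories, in any time and from any non-empty open set $\omega$. No sign or smallness assumption is made, and the power $2$ of the logarithm is optimal. The proof uses a large solution without spatial critical points and takes the position of its level sets as the unknown.
\end{abstract}

\textbf{AMS Classifications:} 35K58, 93B05.

\textbf{Keywords:} Semilinear heat equation, Global controllability, Oscillating nonlinearity, Return method.

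\section{Introduction}

Let $d\ge2$, let $\Omega\subset\R^d$ be a bounded connected open set of class $C^2$, let $\omega\subset\Omega$ be open and non-empty, and let $T>0$. We write $Q_T=\Omega\times(0,T)$, $q_T=\omega\times(0,T)$ and $\Sigma_T=\partial\Omega\times(0,T)$. We study the control system
\begin{equation}\label{heat}
\left\{\begin{aligned}
&\partial_ty-\Delta y+g(y)=f1_\omega\quad\text{in }Q_T,\\
&y=0\ \text{ on }\Sigma_T,\qquad y(\cdot,0)=u_0\ \text{ in }\Omega,
\end{aligned}\right.
\end{equation}
where $u_0\in L^\infty(\Omega)$, $f\in L^\infty(q_T)$ and $g:\R\to\R$ is locally Lipschitz. A \emph{trajectory} is a weak solution in $C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega))\cap L^\infty(Q_T)$. Given $u_0$ and $f$, there is at most one, and there may be none because of blow-up. We call \eqref{heat} \emph{controllable} in time $T$ if, for every $u_0$ and every trajectory $y^\star$, some trajectory starting from $u_0$ satisfies $y(\cdot,T)=y^\star(\cdot,T)$.

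The reference result is the following.

\begin{theorem}[\cite{FCZ}]
Assume that $g(0)=0$, that $g'$ obeys the polynomial bound required in \cite{FCZ}, and that
\begin{equation}\tag{$\mathbf{H_1}$}\label{H1}
g(r)=o\big(|r|\ln^{3/2}|r|\big)\quad\text{as }|r|\to\infty .
\end{equation}
Then \eqref{heat} is controllable in any time $T>0$.
\end{theorem}

The same paper gives, for each $p>2$, a nonlinearity of size $|r|\ln^p|r|$ for which controllability fails, and asks what happens in between. Lemoine and M\"unch \cite{LM} gave a constructive proof in one dimension. It rests on the linearization $z\mapsto\partial_tz-\Delta z+g'(y)z$, and so requires a condition on the derivative:
\begin{equation}\tag{$\mathbf{H_2}$}\label{H2}
|g'(r)|\le\alpha+\beta\ln^{3/2}(1+|r|),\qquad\beta\text{ small}.
\end{equation}
See \cite{ELM} for higher dimensions. It is observed in \cite[Section 5]{LM} that the difference between \eqref{H1} and \eqref{H2} comes from the choice of linearization.

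The exponent $3/2$ reflects the cost $\exp(C\|a\|_\infty^{2/3})$ of controlling a linear equation with potential $a$. This cost cannot be improved in general: see \cite{DZZ} for systems and \cite[Section 1.3]{LB26} for real potentials in dimension $d\ge3$. The results that go further use some structure of $g$. Le Balc'h \cite{LB20} obtained null controllability in large time under a sign condition. For $g(r)=Kr\ln^p(2+|r|)$, null controllability in any time was recently proved by Le Balc'h \cite{LB26} when $p<2$, and by Chorfi, Et-Tahri and Maniar \cite{CEM} when $p=2$. Both proofs exploit the slow variation of $g(r)/r$. L\"u and Wang \cite{LW} treated the one-dimensional focusing cubic equation with a boundary control.

The observation of \cite{LM} suggests looking for a linearization that involves neither $g'$ nor $g$, but only the primitive
$$G(r):=\int_0^rg(\sigma)\,d\sigma .$$
This is a natural quantity, since the Keller--Osserman integral $\int^\infty G^{-1/2}$ \cite{Ke,Os} governs the universal interior bounds that obstruct controllability. We construct such a linearization. Our only growth assumption is
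\begin{equation}\tag{$\mathbf{H_0}$}\label{H0}
\text{there is }\alpha>0\text{ such that }\quad|G(r)|\le\alpha\big(1+r^2\ln^2(1+|r|)\big)\quad\forall r\in\R .
\end{equation}
\emph{Our main result, Theorem \ref{main}, states that for $d\ge2$ and under \eqref{H0}, system \eqref{heat} is controllable, and approximately controllable in the uniform norm, in any time and from any $\omega$.}

Condition \eqref{H0} holds for $r^2\sin r$, for $r^{m+1}\sin(r^m)$ with any integer $m\ge1$, and for $e^r\cos(e^r)$. It allows $g$ to have thin spikes of arbitrary height. It also holds for every $g$ with $g(r)=O(|r|\ln^2|r|)$, so that the whole range left open in \cite{FCZ} is covered when $d\ge2$. We know of no earlier global controllability theorem in several dimensions under a size condition on $G$ alone. The proof does not cover $d=1$ and, unlike that of \cite{LM}, it does not provide an algorithm.

We follow the philosophy of Coron's return method \cite{Co}. A very large solution, close to $e^{sx_1}\cos(sx_2)$, is pushed a short distance out of the control region and then withdrawn. It acts as a dither \cite{ZS}. Its gradient never vanishes, so nearby functions can be written $Y\circ\Phi^{-1}$ with $Y$ fixed, as in the hodograph method \cite{KN}. The equation for $\Phi$ is analytic in $\nabla\Phi$, and the nonlinearity enters only through the fixed coefficient $G(Y)/|\nabla Y|^2$, which is small by \eqref{H0}. The linearized operator is periodic along the front, up to a slow analytic modulation. This property takes the place of a Carleman estimate and removes the threshold $3/2$.

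Section \ref{sec2} deals with the linear heat equation when the data are rough across the level sets of $Y$. Section \ref{sec3} introduces the equation for $\Phi$ and constructs the large solutions. In Section \ref{sec4} we use them to move the support of a control, and we prove Theorem \ref{main}. Sections \ref{sec5} and \ref{sec6} contain comments and open questions.

\paragraph{Notations.} The heat operator, in any set of variables, is denoted by $\cH$, and $[\cH,\zeta]u=(\cH\zeta)u-2\nabla\zeta\cdot\nabla u$. The symbols $\nabla$ and $\dv$ refer to space variables, while $\partial u$ is the space-time gradient. We write $x=(x_1,x')$. For non-integer $\sigma$, $C^\sigma$ is the parabolic H\"older space (order $\sigma$ in space, $\sigma/2$ in time), with quotients taken at distance at most one. In Sections \ref{sec2} and \ref{sec3}, constants $C$ depend only on $d$. We fix $\delta:=10^{-4}$.

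\section{A solvability result for the heat equation with a layered right hand side}\label{sec2}

The variables are $(\xi,\tau)\in\R^d\times\R$. We set
$$Y(\xi):=e^{\xi_1}\cos\xi_2,\qquad n:=e^{-\xi_1}\nabla Y=(\cos\xi_2,-\sin\xi_2,0,\dots,0).$$
We need functions that are H\"older continuous along the level sets of $Y$ and merely bounded across them. For $\sigma\in\{1/2,3/2\}$, let $|f|_\sigma:=\operatorname{ess\,sup}_{\xi_1}\|f(\xi_1,\cdot)\|_{C^\sigma}$. On the unit ball centered at $P=(\bar\xi,\bar\tau)$ we use the chart
$$\Theta_P(\xi,\tau):=\Big(e^{-\bar\xi_1}\big(e^{\xi_1+i\xi_2}-e^{\bar\xi_1+i\bar\xi_2}\big),\ \xi_3-\bar\xi_3,\dots,\xi_d-\bar\xi_d,\ \tau-\bar\tau\Big)\in\mathbb C\times\R^{d-1}\simeq\R^{d+1}.$$
Its first coordinate is an affine function of $Y$, its differential at $P$ is a rotation, and the changes of charts are affine. Fix a smooth cut-off $\varphi$, supported in the open unit ball and equal to $1$ near the origin. The space $\cB^\sigma$ is defined by the norm
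$$\|f\|_{\cB^\sigma}:=\sup_P\big|\big(\varphi(\cdot-P)f\big)\circ\Theta_P^{-1}\big|_\sigma .$$
It contains $C^\sigma$ and satisfies $\|f_1f_2\|_{\cB^\sigma}\le C\|f_1\|_{\cB^\sigma}\|f_2\|_{\cB^\sigma}$. In each chart, multiplication by a function of $Y$ costs only the supremum of that function. The Banach spaces of solutions and of data are
$$\cS:=\{z:\ z,\nabla z\in\cB^{3/2},\ \partial_\tau z\in\cB^{1/2}\},\qquad \cD:=\{\dv F+F_0:\ F\in\cB^{3/2},\ F_0\in\cB^{1/2}\},$$
the second with the quotient norm. We put $\|z\|_{\cS_\gamma}:=\|e^{-\gamma\xi_1}z\|_{\cS}$ and $\|f\|_{\cD_\gamma}:=\|e^{-\gamma\xi_1}f\|_{\cD}$.

Let $E$ be the heat kernel multiplied by $\varphi$. Then $\cH(E*f)=f-K*f$, where $K$ is smooth and supported in the unit ball. The next lemma is a partial Schauder estimate, in the spirit of \cite{Fi,DK}.

\begin{lemma}\label{schauder}
The map $f\mapsto E*f$ is bounded from $\cD_\gamma$ to $\cS_\gamma$, uniformly for $0\le\gamma\le2$.
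\end{lemma}

\begin{proof}
Define $\cS^\circ$ and $\cD^\circ$ as above, with the flat norms $|\cdot|_\sigma$. Let $k=(k',k_0)$ be dual to $(\xi',\tau)$, and let $(\Pi_l)_{l\ge0}$ be a parabolic Littlewood--Paley decomposition in these variables. The norm $|f|_\sigma$ is equivalent to $\sup_l2^{l\sigma}\|\Pi_lf\|_\infty$.

After Fourier transform in $(\xi',\tau)$, the operator $(\cH+1)^{-1}$ is the convolution in $\xi_1$ with $e^{-m|\xi_1|}/(2m)$, where $m=(1+|k'|^2+ik_0)^{1/2}$. On the $l$-th block, $\re m$ and $|m|$ are comparable to $2^l$. By scaling, the kernel of $\nabla^a\partial_\tau^b\Pi_l(\cH+1)^{-1}$ is a measure of mass at most $C2^{l(a+2b-2)}$, for $a\le2$ and $b\le1$. Hence $(\cH+1)^{-1}$ is bounded from $\cD^\circ$ to $\cS^\circ$.

Now fix $P$. In the chart $\Theta_P$, magnified parabolically by a factor $1/r_0$, the operator $\cH$ becomes $\partial_\tau-\dv(A\nabla)+A'\cdot\nabla$. After truncating $A-I$ and $A'$ outside a fixed ball, both have $W^{2,\infty}$ norm at most $Cr_0$. For a small $r_0=r_0(d)$, a Neumann series gives a right inverse $\cD^\circ\to\cS^\circ$ of this operator plus the identity. The identity is removed locally by conjugation with $e^\tau$.

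Thus, in a neighborhood of $P$ of fixed size, there is a solution of $\cH z=f$ whose local $\cS$-norm is at most $Ce^{\gamma\bar\xi_1}\|f\|_{\cD_\gamma}$. The function $E*f-z$ is bounded there by the same quantity, because $E$ and $\nabla E$ are integrable with compact support. It solves $\cH(E*f-z)=-K*f$, whose right hand side is smooth. Interior estimates bound its derivatives in a smaller neighborhood, and the lemma follows.
\end{proof}

Let $\mu(k):=(|k'|^2+ik_0)^{1/2}$, so that $\re\mu\ge|\mu|/\sqrt2$. A caloric function of tangential frequency $k$ behaves like $e^{\pm\mu\xi_1}$. In the weight $e^{\gamma\xi_1}$, the only obstruction to inverting $\cH$ therefore comes from the frequencies with $\re\mu=\gamma$. Fix a real function $\beta\in C_c^\infty((1/2,3/2))$ equal to $1$ on $[3/4,5/4]$, and set
$$K_\gamma f:=\beta\big(\re\mu(D)/\gamma\big)(K*f).$$
The multiplier is smooth and compactly supported, and acts only in $(\xi',\tau)$. Hence $K_\gamma$ enlarges supports by at most $1$ in the direction $\xi_1$.

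\begin{prop}\label{linear}
For $\gamma\in\{\delta,1/3,1\}$ there is a real convolution operator $R_\gamma$ such that $\cH R_\gamma=I-K_\gamma$ and
$$\|R_\gamma f\|_{\cS_{\gamma'}}+\|e^{-\gamma'\xi_1}K_\gamma f\|_{W^{2,\infty}}\le C\|f\|_{\cD_{\gamma'}}\qquad\forall\gamma'\in[\gamma,1.1\gamma].$$
\end{prop}

\begin{proof}
The symbol of $e^{-\gamma'\xi_1}\cH e^{\gamma'\xi_1}$ is the polynomial $\mu^2-(\gamma'+ik_1)^2$. Its modulus is at least $\gamma'|\re\mu-\gamma'|$, which is at least $0.15\gamma^2$ wherever $\beta(\re\mu/\gamma)\ne1$. Therefore
$$\frac{\big(1-\beta(\re\mu/\gamma)\big)\widehat K(k_1-i\gamma',k)}{\mu^2-(\gamma'+ik_1)^2}$$
is a Schwartz function, uniformly in $\gamma'$. Write its inverse Fourier transform as $e^{-\gamma'\xi_1}E'$. By Cauchy's theorem in $k_1$, the function $E'$ does not depend on $\gamma'$. Set $R_\gamma f:=E*f+E'*f$. The identity holds by construction. The bounds follow from Lemma \ref{schauder}, since all the other kernels are of Schwartz class after conjugation by the weight.
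\end{proof}

\section{Large solutions without critical points}\label{sec3}

We assume \eqref{H0}. We fix $T>0$, $\eta\in(0,1)$, an integer $\ell\ge1$, and a number $0<\kappa\le\min(\delta/2,1/\alpha)$. Below, ``$\kappa$ small'' refers to a threshold depending only on $d$. The parameter $s$ is an integer, and ``$s$ large'' refers to a threshold depending on all the preceding quantities. The front of the large solution will be the moving surface $x_1=\rho(x',t)$, and $\Xi$ will measure the depth behind it:
\begin{equation}\label{rho}
\rho(x',t):=\kappa\Big(\sum_{i=2}^d(1-\cos x_i)+\cos^{2\ell}\frac{\pi t}T\Big),\qquad\Xi(x,t):=s\big(x_1-\rho(x',t)\big).
\end{equation}
A function of $(\xi,\tau)$ is called \emph{periodic} if it has period $2\pi s$ in $\xi_2,\dots,\xi_d$ and period $Ts^2$ in $\tau$. We use the slabs
$$Z:=\{-1<\xi_1<2\kappa s\},\qquad Z':=\{-2\le\xi_1\le2\kappa s+1\},$$
and a cut-off $\chi(\xi_1)$ equal to $1$ on $Z$, supported in $Z'$, with derivatives bounded independently of $s$.

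\subsection{The equation for the level sets}

Given a field $\phi(\xi,\tau)\in\R^d$ with small gradient, we define $\Phi:=\xi+\phi$ and
\begin{equation}\label{ansatz}
\Psi(\xi,\tau):=\big(\Phi(\xi,\tau)/s,\ \tau/s^2\big),\qquad\bar y:=\eta\,Y\circ\Psi^{-1}.
\end{equation}
With $\nabla\Phi$ the Jacobian matrix, we set
$$p:=(\nabla\Phi)^{-T}n,\qquad j:=n\cdot(\operatorname{cof}\nabla\Phi)n,\qquad\Gamma:=\frac{G(\eta Y)}{\eta^2s^2e^{2\xi_1}},\qquad\mathsf S:=\Big(p\otimes p-\big(\tfrac12|p|^2+\Gamma\big)I\Big)\operatorname{cof}\nabla\Phi,$$
and, taking the divergence row by row,
$$\cF(\phi):=-e^{\xi_1}j\,p\cdot\partial_\tau\phi-e^{-\xi_1}n\cdot\dv\big(e^{2\xi_1}\mathsf S\big).$$
This distribution is defined as soon as $\phi$ is Lipschitz. The coefficient $\Gamma$ does not depend on $\phi$. Since $G(\eta Y)$ is a function of $Y$, hypothesis \eqref{H0} gives, for $s$ large,
\begin{equation}\label{Gamma}
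\|\chi\Gamma\|_{\cB^{3/2}}\le C\alpha\big(\kappa^2+(\eta s)^{-2}\big)\le C\kappa .
\end{equation}
This is the only use of \eqref{H0} in the paper.

\begin{lemma}\label{hodograph}
Let $\phi=\phi_1+\varsigma n$ on $Z$, with $\phi_1$ of class $C^2$ and $\varsigma$ a Lipschitz scalar function. Assume that $|\partial\phi_1|+|\varsigma|+|\partial\varsigma|+|\Gamma|$ is smaller than a constant depending only on $d$, and that $\cF(\phi)\in L^\infty_{loc}(Z)$. Then $\bar y$ is locally Lipschitz, $\nabla^2\bar y\in L^2_{loc}$ on $\Psi(Z)$, and
\begin{equation}\label{identity}
\cF(\phi)=\frac j{\eta s^2}\,\big(\cH\bar y+g(\bar y)\big)\circ\Psi\qquad\text{a.e. in }Z.
\end{equation}
\end{lemma}

\begin{proof}
Write $\nabla\phi=\mathsf M+n\otimes q$, where $q=\nabla\varsigma$ and $\mathsf M$ is small and locally Lipschitz. The assumption on $\cF(\phi)$ says that the field $\mathsf S^Tn$ has locally bounded divergence. This field is a smooth function of $q$ and a locally Lipschitz function of $\xi$, because $G\in C^1$. For $\mathsf M=0$ and $\Gamma=0$, a direct expansion gives $\mathsf S^Tn=\frac12n-q+O(|q|^2)$. So, for almost every $\tau$, the function $\varsigma(\cdot,\tau)$ solves a uniformly elliptic equation in divergence form. Difference quotients give $\varsigma(\cdot,\tau)\in H^2_{loc}$, locally uniformly in $\tau$. This justifies the following computation.

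Let $u:=Y\circ\Phi^{-1}$ and $\mathsf G(r):=G(\eta r)/(\eta s)^2$. Then $(\nabla u)\circ\Phi=e^{\xi_1}p$ and $(\partial_\tau u)\circ\Phi=-e^{\xi_1}p\cdot\partial_\tau\phi$. The energy-momentum tensor
$$\mathsf T:=\nabla u\otimes\nabla u-\big(\tfrac12|\nabla u|^2+\mathsf G(u)\big)I$$
satisfies $\dv\mathsf T=(\Delta u-\mathsf G'(u))\nabla u$ and $(\mathsf T\circ\Phi)\operatorname{cof}\nabla\Phi=e^{2\xi_1}\mathsf S$. Piola's identity gives
$$\dv(e^{2\xi_1}\mathsf S)=e^{\xi_1}\big((\Delta u-\mathsf G'(u))\circ\Phi\big)\,(\operatorname{cof}\nabla\Phi)n .$$
Taking the scalar product with $n$ and rescaling, we obtain \eqref{identity}.
\end{proof}

Apply \eqref{identity} with $g=0$ and smooth $\phi$. Since $Y$ is harmonic and $Y\circ\Phi^{-1}=Y-e^{\xi_1}n\cdot\phi$ to first order, we find that, when $\Gamma=0$, the map $\cF$ vanishes at $0$ and has derivative
$$\cL\phi:=-\cH\big(e^{\xi_1}n\cdot\phi\big).$$
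Consequently, for general $\Gamma$,
\begin{equation}\label{split}
\cF(\phi)=\cL\phi+e^{\xi_1}\cQ(\phi)\ \text{ in }Z,\qquad\cQ(\phi):=\dv Q_1+Q_2+Q_3\cdot\chi\partial_\tau\phi .
\end{equation}
Here the $Q_i$ are fixed polynomials in $n$, $\nabla n$, $\chi\Gamma$, $\chi\nabla\phi$ and $(I+\chi\nabla\phi)^{-1}$. They satisfy $Q_1,Q_2=O(|\chi\nabla\phi|^2+|\chi\Gamma|)$ and $Q_3=O(|\chi\nabla\phi|)$. Thus $\cQ(\phi)$ is defined on the whole space and supported in $Z'$.

Set $\|\chi\partial\phi\|:=\|\chi\nabla\phi\|_{\cB^{3/2}}+\|\chi\partial_\tau\phi\|_{\cB^{1/2}}$. By the algebra property, $\cQ$ is an analytic function of $\chi\partial\phi$ in a ball of fixed radius. In this ball, by \eqref{Gamma},
\begin{equation}\label{Q}
\|\cQ(\phi)\|_{\cD}\le C\big(\kappa+\|\chi\partial\phi\|^2\big),\qquad\|D\cQ(\phi)\|\le C\big(\kappa+\|\chi\partial\phi\|\big),\qquad\|D^2\cQ(\phi)\|\le C .
\end{equation}

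\subsection{An approximate solution with analytic modulation}

The coefficients of $\cF$ are invariant under translations in $\xi_3,\dots,\xi_d,\tau$, and under translations by $2\pi\Z$ in $\xi_2$. We therefore group the tangential frequencies of a periodic function into classes $\nu$ modulo $\Z e_2$, and we call $f_\nu$ the part of $f$ with frequencies in $\nu$. It is an average of translates of $f$ against a character. Hence $\|f_\nu\|\le\|f\|$ in all our spaces. The operators $R_\gamma$ and $K_\gamma$ preserve each class, and $n$ and $\Gamma$ belong to the class $0$. For $k\in\nu$ we set
$$|\nu|:=\operatorname{dist}(k',\Z e_2)+|k_0|,\qquad\wt\nu:=\min(|\nu|,10\delta).$$
We say that $\nu$ is \emph{low} if $|\nu|<10\delta$, and \emph{high} otherwise. A low class consists of the frequencies $k_\nu+me_2$, $m\in\Z$, where $k_\nu$ is its smallest element. From the definition of $\mu$,
\begin{equation}\label{low}
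|\mu(k_\nu)|\le\sqrt{10\delta}<0.04,\qquad\big|\mu(k_\nu+me_2)-|m|\big|\le2|\nu|\quad\text{for }m\ne0 .
\end{equation}
Therefore, on a low class, $K_{1/3}$ vanishes and $K_1$ retains only the modes $m=\pm1$.

For periodic $f$ supported in $Z'$, and for $\mathcal X=\cB^\sigma$ or $\cD$, we define
$$\|f\|^\sharp_{\mathcal X}:=\sum_\nu\big\|e^{(s-4\xi_1)\wt\nu}f_\nu\big\|_{\mathcal X}.$$
This is a Cauchy--Kovalevskaya norm of the type used in \cite{DR}. The weight $\wt\cdot$ is subadditive and bounded, and $s-4\xi_1\ge s/2$ near $Z'$. So the product estimates, and with them \eqref{Q}, also hold for the $\sharp$-norms. For the same reason,
\begin{equation}\label{flat}
\sum_\nu e^{s\wt\nu/2}\|f_\nu\|_{\mathcal X}\le C\|f\|^\sharp_{\mathcal X}.
\end{equation}
Finally, let $\phi_\rho(\xi,\tau):=s\rho(\xi'/s,\tau/s^2)\,e_1$.

\begin{prop}\label{carrier}
For $\kappa$ small and $s$ large, there is a real periodic field $\phi^0=\phi_\rho+a+\varsigma n$, with $a$ of class $C^2$ and $a=0$ for $\xi_1\le-3$, such that
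$$|\partial a|+|\varsigma|+|\partial\varsigma|\le C\kappa\ \text{ for }\xi_1\le2\kappa s,\qquad\|\chi\partial\phi^0\|^\sharp\le C\kappa .$$
Moreover $\cF(\phi^0)=r^0$ in $Z$, where $r^0$ is periodic, supported in $Z'$, and $\|r^0\|_{\cD_\delta}\le Ce^{-4\delta s}$.
\end{prop}

\begin{proof}
\textbf{First step: an approximate right inverse of $\cL$.} Let $f$ be periodic and supported in $Z'$. Put $M_\nu:=\|f_\nu\|_{\cD_{4\wt\nu}}$, so that $\|f\|^\sharp_{\cD}=\sum_\nu e^{s\wt\nu}M_\nu$. Define $\varsigma_\nu:=-e^{-\xi_1}R_1(e^{\xi_1}f_\nu)$. Proposition \ref{linear} with $\gamma'=1+4\wt\nu$ gives
$$\|\varsigma_\nu\|_{\cS_{4\wt\nu}}\le CM_\nu,\qquad\cL(\varsigma_\nu n)=e^{\xi_1}f_\nu-K_1(e^{\xi_1}f_\nu).$$

Let $\nu$ be low. Then
$$K_1(e^{\xi_1}f_\nu)=e^{\xi_1}e^{ik_\nu\cdot(\xi',\tau)}\sum_\pm c_\pm(\xi_1)e^{\pm i\xi_2}.$$
The functions $c_\pm$ vanish for $\xi_1\le-3$, and they are bounded, with two derivatives, by $CM_\nu e^{4|\nu|\xi_1}$. With $\mu_\pm:=\mu(k_\nu\pm e_2)$, we solve
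$$b_\pm'+(1+\mu_\pm)b_\pm=-c_\pm,\qquad a_\pm'+(1-\mu_\pm)a_\pm=b_\pm,\qquad a_\pm=b_\pm=0\ \text{ for }\xi_1\le-3 .$$
By \eqref{low}, $|1-\mu_\pm|\le2|\nu|$, which is half the growth rate of the weight. Duhamel's formula then gives
$$|\nu|\,|a_\pm|+|a_\pm'|+|a_\pm''|+|a_\pm'''|\le CM_\nu e^{4|\nu|\xi_1}.$$
Set $a_\nu:=-e^{ik_\nu\cdot(\xi',\tau)}\sum_\pm a_\pm(\xi_1)(e_1\mp ie_2)$. Since $n\cdot(e_1\mp ie_2)=e^{\pm i\xi_2}$, we have
$$\cL a_\nu=K_1(e^{\xi_1}f_\nu),\qquad\|e^{-4|\nu|\xi_1}\partial a_\nu\|_{W^{2,\infty}}\le CM_\nu .$$
The field $a_\nu$ itself may be large, but only $\partial a_\nu$ enters $\cQ$.

Let $a:=\sum_{\nu\text{ low}}a_\nu$, a finite sum, let $\varsigma:=\sum_\nu\varsigma_\nu$, and put $\mathcal Tf:=a+\varsigma n$. The linear map $\mathcal T$ preserves real-valuedness, and
$$\|\chi\partial\mathcal Tf\|^\sharp\le C\|f\|^\sharp_{\cD},\qquad\cL\mathcal Tf=e^{\xi_1}f-\sum_{\nu\text{ high}}K_1(e^{\xi_1}f_\nu).$$
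The bounds above also give $|\partial a|+|\varsigma|+|\partial\varsigma|\le C\|f\|^\sharp_{\cD}$ for $\xi_1\le2\kappa s$.

\textbf{Second step: the nonlinear equation.} The functions $\partial\phi_\rho$ and $e^{-\xi_1}\cL\phi_\rho$ involve a fixed number of classes, all with $|\nu|\le1/s$ for $s$ large. The contribution of the time-dependent part of $\rho$ is $O(1/s)$. Hence, for $s$ large,
$$\|\chi\partial\phi_\rho\|^\sharp+\|\chi e^{-\xi_1}\cL\phi_\rho\|^\sharp_{\cD}\le C\kappa .$$
By \eqref{Q}, the map
$$f\longmapsto-\chi e^{-\xi_1}\cL\phi_\rho-\cQ(\phi_\rho+\mathcal Tf)$$
is, for $\kappa$ small, a contraction of a ball $\{\|f\|^\sharp_{\cD}\le C\kappa\}$. Let $f$ be its fixed point and $\phi^0:=\phi_\rho+\mathcal Tf$. By \eqref{split}, we have $\cF(\phi^0)=r^0$ in $Z$, with $r^0:=-\chi\sum_{\nu\text{ high}}K_1(e^{\xi_1}f_\nu)$. High classes have $\wt\nu=10\delta$. So \eqref{flat} gives $\|r^0\|_{\cD_\delta}\le Ce^{2\kappa s}e^{-5\delta s}\le Ce^{-4\delta s}$.
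\end{proof}

\subsection{Exact solutions with a source term}

For a scalar function $z$, let $\psi_z:=-e^{-\xi_1}z\,n$, so that $\cL\psi_z=\cH z$. In $Z$ we have
\begin{equation}\label{expand}
\cF(\phi^0+\psi_z)=r^0+(\cH+\cV)z+\cE(z),
\end{equation}
where
$$\cV z:=e^{\xi_1}D\cQ(\phi^0)\psi_z,\qquad\cE(z):=e^{\xi_1}\big(\cQ(\phi^0+\psi_z)-\cQ(\phi^0)\big)-\cV z .$$
The operator $\cH+\cV$ is the linearization announced in the introduction. We can write
$$\cV z=\dv(A_1\nabla z+A_2z)+A_3\cdot\partial z+A_4z,$$
with coefficients supported in $Z'$. By \eqref{Gamma} and Proposition \ref{carrier}, their $\sharp$-norms are at most $C\kappa$, in $\cB^{3/2}$ for $A_1,A_2$ and in $\cB^{1/2}$ for $A_3,A_4$. So $\cV$ has norm at most $C\kappa$ from $\cS_\gamma$ to $\cD_\gamma$, for $0\le\gamma\le1$. By \eqref{flat}, the same holds for the norms $\|\cdot\|^\flat:=\sum_\nu e^{s\wt\nu/2}\|(\cdot)_\nu\|$ built on these spaces.

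Let $\cD^*$ be the subspace of $\cD_\delta$ made of real periodic elements supported in $Z'$. The following lemma is the key estimate. The solution may grow faster than the source, but it grows much more slowly than $Y$.

\begin{lemma}\label{key}
For $\kappa$ small and $s$ large, there are linear maps $f\in\cD^*\mapsto z_1,z_2$ and $f\mapsto r\in\cD^*$ such that $z_f:=z_1+z_2$ is periodic, $(\cH+\cV)z_f=f-r$ in $Z$, and
$$\|z_1\|_{\cS_\delta}+\|z_2\|_{\cS_{1/3}}\le C\|f\|_{\cD_\delta},\qquad\|r\|_{\cD_\delta}\le e^{-\delta s}\|f\|_{\cD_\delta}.$$
\end{lemma}

\begin{proof}
By a Neumann series in $\cD^*$, define $f_1:=(I+\cV R_\delta)^{-1}f$, and let $z_1:=R_\delta f_1$. Then
$$(\cH+\cV)z_1=f-K_\delta f_1 .$$
The function $K_\delta f_1$ is supported in $\{\xi_1\ge-3\}$, so its norm in $\cD_{1/3}$ is at most $C\|f\|_{\cD_\delta}$. By a Neumann series in $\cD_{1/3}$, define $f_2:=(I+\cV R_{1/3})^{-1}K_\delta f_1$, and let $z_2:=R_{1/3}f_2$. Then
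$$(\cH+\cV)(z_1+z_2)=f-K_{1/3}f_2 .$$
It remains to estimate $r:=\chi K_{1/3}f_2$.

The frequencies of $K_\delta f_1$ satisfy $|\mu|\le\frac32\sqrt2\,\delta$, hence $|\nu|\le3\delta$. There are at most $C(1+T)s^{d+1}$ such classes. The series defining $f_2$ also converges in the $\flat$-norm, so
$$\|f_2\|^\flat_{\cD_{1/3}}\le2\|K_\delta f_1\|^\flat_{\cD_{1/3}}\le C(1+T)s^{d+1}e^{3\delta s/2}\|f\|_{\cD_\delta}.$$
Since $K_{1/3}$ vanishes on low classes, $\|r\|_{\cD_\delta}\le Ce^{2\kappa s}e^{-5\delta s}\|f_2\|^\flat_{\cD_{1/3}}$. As $2\kappa\le\delta$, the total exponent is at most $-5\delta s/2$. The claim follows for $s$ large.
\end{proof}

\begin{prop}\label{wave}
There is $\kappa=\kappa(d,\alpha)>0$ with the following property. Let $T,\eta,\ell$ be given and let $s$ be large. To every real periodic $h$ with $\|e^{-\delta\xi_1}h\|_{C^{1/2}}\le\kappa^2$ one can associate a periodic Lipschitz field $\phi$ on $\R^{d+1}$ such that, with the notation \eqref{rho} and \eqref{ansatz},
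\begin{gather}
|\partial\phi|\le\tfrac1{10},\qquad|\Xi\circ\Psi-\xi_1|\le\tfrac1{10}(1+|\xi_1|),\label{geom}\\
\cH\bar y+g(\bar y)=\eta s^2\,h\circ\Psi^{-1}\qquad\text{in }\{1<\Xi<\kappa s\}.\label{exact}
\end{gather}
The map $h\mapsto\phi$ is continuous from this ball into $L^\infty$. Moreover $|\nabla\rho|\le1$.
\end{prop}

\begin{proof}
Let $f\in\cD^*$ with $\|f\|_{\cD_\delta}\le\kappa$. By Lemma \ref{key}, $\chi\partial\psi_{z_f}$ is $e^{-2\xi_1/3}$ times a function of norm at most $C\|f\|_{\cD_\delta}$. Apply Taylor's formula to the $Q_i$. The remainder $\cE(z_f)$ then carries the factor $e^{\xi_1}e^{-4\xi_1/3}$, which is at most $Ce^{\delta\xi_1}$ on $Z'$. Therefore, for $f,\tilde f$ in this ball,
$$\|\cE(z_f)\|_{\cD_\delta}\le C\kappa^2,\qquad\|\cE(z_f)-\cE(z_{\tilde f})\|_{\cD_\delta}\le C\kappa\|f-\tilde f\|_{\cD_\delta}.$$
Let $j_f$ be the coefficient $j$ evaluated at the matrix $I+\chi\nabla(\phi^0+\psi_{z_f})$. It is bounded in $\cB^{1/2}$ and Lipschitz with respect to $f$. So, for $\kappa$ small and $s$ large,
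$$f\longmapsto r(f)-r^0-\cE(z_f)+\chi j_fh$$
is a contraction of the ball, and its fixed point depends continuously on $h$. This fixes $\kappa$.

At the fixed point, $\phi:=\phi^0+\psi_{z_f}$ satisfies $\cF(\phi)=jh$ in $Z$, by \eqref{expand}. It has the form required in Lemma \ref{hodograph}, so the equation in \eqref{exact} holds on $\Psi(Z)$.

For $0\le\xi_1\le2\kappa s$ we have $|\partial\phi|\le C\kappa$ and $|\phi-\phi_\rho|\le C\kappa(1+\xi_1)$, because $a$ vanishes for $\xi_1\le-3$. Outside this range we redefine $\phi$ to be constant in $\xi_1$. Then $\Psi$ is a bi-Lipschitz bijection of $\R^{d+1}$. For $\phi=\phi_\rho$ we would have $\Xi\circ\Psi=\xi_1$, and $|\nabla\rho|\le C\kappa$. This gives \eqref{geom}. Finally, by \eqref{geom}, the set $\{1<\Xi<\kappa s\}$ is contained in the image of $\{0<\xi_1<2\kappa s\}$.
\end{proof}

From \eqref{ansatz} and \eqref{geom} we also get, for every $\lambda\ge1$,
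\begin{equation}\label{size}
|\bar y|+s^{-1}|\nabla\bar y|+s^{-2}|\partial_t\bar y|\le C\eta e^{2\lambda}\qquad\text{on }\{\Xi\le\lambda\}.
\end{equation}

\section{Controllability of the semilinear equation}\label{sec4}

Fix $u_0\in L^\infty(\Omega)$. For an open set $O\subset\Omega$, let $\cA(O)$ be the closure in $L^\infty(\Omega)$ of the set of final states $y(\cdot,T)$, where $y$ runs over the trajectories starting from $u_0$ whose source $\cH y+g(y)$ is bounded and vanishes outside $O\times(0,T)$.

We use the following stability property. If $y$ is a trajectory with source $f$, and if bounded sources $f_m$ converge to $f$ in $L^{d+2}(Q_T)$, then the corresponding trajectories exist for large $m$ and converge uniformly to $y$. To see this, truncate $g$ outside a neighborhood of the range of $y$ and apply the $L^{d+2}$--$L^\infty$ estimate for the linear equation with a bounded potential.

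With $\kappa$ given by Proposition \ref{wave}, we consider a box, its upper half and a cap:
\begin{gather*}
\cC:=(0,\kappa)\times(-\pi,\pi)^{d-1},\qquad\cC^+:=\cC\cap\{x_1>\kappa/2\},\\
V:=\cC\cap\Big\{x_1>\kappa\Big(\frac14+\sum_{i\ge2}(1-\cos x_i)\Big)\Big\}.
\end{gather*}
The cap $V$ contains the point $(3\kappa/8,0)$, which lies outside $\overline{\cC^+}$. The next result says that a control acting in $V$ can be replaced by a control acting in $\cC^+$.

\begin{prop}\label{move}
Assume \eqref{H0} and $\overline{\cC}\subset\Omega$. Then $\cA(O\cup V)\subset\cA(O\cup\cC^+)$ for every open set $O\subset\Omega$.
\end{prop}

\begin{proof}
Let $y^\star$ be a trajectory from $u_0$ whose source $f^\star$ vanishes outside $O\cup V$, and let $\varepsilon\in(0,1)$. By stability, we may assume that $f^\star$ vanishes for $t$ near $0$ and $T$. Choose $\ell$ so that $\cos^{2\ell}(\pi t/T)\le1/8$ on the support of $f^\star$. Then
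\begin{equation}\label{deep}
\Xi\ge\kappa s/8\qquad\text{on }\big(V\times(0,T)\big)\cap\operatorname{supp}f^\star .
\end{equation}
Let $M\ge1$ be a Lipschitz constant of $g$ on $\{|r|\le\|y^\star\|_\infty+1\}$. We shall choose $L\ge2$ large, set $\eta:=e^{-\delta L/2}$, and finally choose $s$ large. In this proof, $C$ is independent of $L$ and $s$, and $C_L$ is independent of $s$.

Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. Let $\theta(x_1)\in[0,1]$ be smooth, with $\theta=1$ for $x_1\le0.6\kappa$ and $\theta=0$ for $x_1\ge0.9\kappa$. Note that $|\theta'|\le C\sqrt\theta$. For $x\in\cC$ put
$$\zeta_1:=\zeta(\Xi-1),\qquad\zeta_2:=\zeta(\Xi-L).$$
These functions, and their commutators with $\cH$, are extended by $0$ outside $\cC$. By \eqref{rho}, $\theta\zeta_1$ and $\theta\zeta_2$ are supported in a compact subset of $\cC\times(0,T)$. This subset stays at a distance independent of $s$ from $t=0$, $t=T$ and $\partial\Omega$. We split $Q_T$ into
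$$D_1:=\{x\in\cC,\ 1<\Xi\le L+1\},\qquad D_2:=\{x\in\cC,\ \Xi>L+1\},\qquad D_0:=Q_T\setminus(D_1\cup D_2).$$

\textbf{First step: a fixed point map.} Let $\mathcal M$ be the set of pairs $(v,h)$ such that
\begin{itemize}
\item $v\in C(\overline{Q_T})$ vanishes at $t=0$ and on $\Sigma_T$, $\ |v|\le\varepsilon e^{2M(t-T)}$, and $|\cH v|\le4s^2$;
\item $h$ is periodic, supported in $\{0\le\xi_1\le2L\}$, and $\|e^{-\delta\xi_1}h\|_{C^{3/4}}\le\kappa^2$.
\end{itemize}
It is a convex compact subset of $C(\overline{Q_T})\times C^{1/2}$. Given $(v,h)\in\mathcal M$, let $\bar y$ and $\Psi$ be associated with $h$ by Proposition \ref{wave}. Define
$$\tilde y:=\zeta_1\bar y+(1-\zeta_2)(y^\star+v),\qquad N:=g(\tilde y)-\zeta_1g(\bar y)-(1-\zeta_2)g(y^\star).$$
Observe that $N=0$ on $D_2$. We distribute the errors between an outer source $F$ and an inner source $S$:
$$F:=1_{D_0}N+1_{D_1}\theta\big(N+[\cH,\zeta_1]\bar y\big),\qquad S:=\theta\big([\cH,\zeta_2](y^\star+v)-\zeta_2N\big).$$
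The function $S$ has compact support in $\cC\times(0,T)$, contained in $\{L\le\Xi\le L+1\}$. Let $S^{per}$ be its periodic extension in $(x',t)$. We map $(v,h)$ to the pair $(\tilde v,\tilde h)$ defined by
$$\cH\tilde v+3s^21_{D_2}\tilde v=-F\ \text{ in }Q_T,\qquad\tilde h:=(\eta s^2)^{-1}S^{per}\circ\Psi,$$
where $\tilde v$ has zero initial and boundary values.

\textbf{Second step: estimate of $\tilde v$.} On $D_0$ we have $N=g(y^\star+v)-g(y^\star)$, so $|F|\le M\varepsilon e^{2M(t-T)}$. The commutator $[\cH,\zeta_1]$ is supported in $\{\Xi\le2\}$. By \eqref{size}, we get on $D_1$
$$|F|\le\theta\,(C_L+C\eta s^2)\le C\eta s^2\theta\qquad\text{for $s$ large}.$$
Here $g$ is evaluated only on a bounded set independent of $s$.

To build a barrier, put $L':=L+1$ and $b_0:=L'+L'^2/2$. Define the $C^{1,1}$ function $b$ and the function $m$ by
$$(b,m)(\lambda):=\begin{cases}(b_0,\ 0)&\lambda\le0,\\(b_0-\lambda^2/2,\ 1)&0<\lambda\le L',\\(L'e^{L'-\lambda},\ L'e^{L'-\lambda})&\lambda>L'.\end{cases}$$
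Then $b'^2\le L'^2m$. Let $B:=(1-\theta)b_0+\theta b(\Xi)$ for $x\in\cC$, and $B:=b_0$ elsewhere. This is a positive $C^{1,1}$ function on $Q_T$. We have $s^2\le|\nabla\Xi|^2\le2s^2$ and $|\cH\Xi|\le Cs$. Hence, in $\cC$, Young's inequality gives
$$\cH B+3s^21_{D_2}B\ \ge\ s^2\theta\,m(\Xi)-Cs\sqrt\theta\,|b'(\Xi)|-Cb_0\ \ge\ \tfrac12s^2\theta1_{D_1}-C_1L^2,$$
with $C_1$ independent of $L$ and $s$. The maximum principle now yields
$$|\tilde v|\le\tfrac\varepsilon2e^{2M(t-T)}+C\eta\,(B+C_1L^2t)\le\tfrac\varepsilon2e^{2M(t-T)}+CL^2e^{-\delta L/2}.$$
For $L$ large this is at most $\varepsilon e^{2M(t-T)}$. Then $|\cH\tilde v|\le3s^2+M+C\eta s^2\le4s^2$ for $L$ and $s$ large.

\textbf{Third step: estimate of $\tilde h$.} We work in the variables $(sx,s^2t)$. In these variables, $y^\star+v$ and its image by the heat operator are bounded by $C$. By interior estimates, $y^\star+v$ and its gradient are bounded by $C$ in $C^{3/4}$ near the support of $S$. By \eqref{size}, and because $g$ is locally Lipschitz, $N$ is bounded there by $C_L$ in $C^{3/4}$. So $s^{-2}S^{per}$ has $C^{3/4}$ norm at most $C+C_Ls^{-2}$, which is at most $C$ for $s$ large.

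By \eqref{geom}, composition with $\Psi$ preserves this bound up to a constant, and $\tilde h$ is supported in $\{0.9L-1\le\xi_1\le2L\}$. Thus, for $L$ large,
$$\|e^{-\delta\xi_1}\tilde h\|_{C^{3/4}}\le C\eta^{-1}e^{-0.9\delta L}=Ce^{-0.4\delta L}\le\kappa^2 .$$

\textbf{Fourth step: conclusion.} Now fix $L$, and then $s$, so that the map sends $\mathcal M$ into itself and $\kappa s/8>L+1$. If $(v,h)$ converges in $\mathcal M$, then $\Psi$ and $\bar y$ converge locally uniformly, with bounded gradients, and $\nabla v$ converges locally uniformly. So $F$ converges weakly-$*$ and $\tilde h$ converges uniformly. Since $\mathcal M$ is compact, the map is continuous. Schauder's theorem gives a fixed point $(v,h)$. By \eqref{exact}, $\cH\bar y+g(\bar y)=S$ on $D_1\cup D_2$.

Set
$$y:=y^\star+v+\theta\big(\zeta_1\bar y-\zeta_2(y^\star+v)\big).$$
The last term is compactly supported in $Q_T$, and it is bounded together with its gradient and its image by $\cH$. So $y$ is a trajectory from $u_0$ with a bounded source, and $\|y(\cdot,T)-y^\star(\cdot,T)\|_\infty\le\varepsilon$.

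Outside $\overline{\cC^+}$ we have $y=\tilde y$ and $F=N+[\cH,\zeta_1]\bar y$. We also have $(1-\zeta_2)1_{D_2}=0$ and $\zeta_2[\cH,\zeta_1]=0$. Therefore, in this region,
\begin{align*}
\cH y+g(y)&=(1-\zeta_2)(f^\star-F)+S+N+[\cH,\zeta_1]\bar y-[\cH,\zeta_2](y^\star+v)\\
&=(1-\zeta_2)f^\star+S+\zeta_2N-[\cH,\zeta_2](y^\star+v)=(1-\zeta_2)f^\star .
\end{align*}
By \eqref{deep}, the right hand side vanishes on $V$. Hence the source of $y$ vanishes outside $O\cup\cC^+$. Since $\varepsilon$ is arbitrary, $y^\star(\cdot,T)\in\cA(O\cup\cC^+)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $d\ge2$, let $\Omega\subset\R^d$ be a bounded connected open set of class $C^2$, let $\omega\subset\Omega$ be open and non-empty, and let $T>0$. Assume that $g:\R\to\R$ is locally Lipschitz and that its primitive satisfies \eqref{H0}. Let $u_0\in L^\infty(\Omega)$.
\begin{enumerate}
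\item[(i)] For every $u_1\in C(\overline\Omega)$ vanishing on $\partial\Omega$ and every $\varepsilon>0$, there is $f\in L^\infty(q_T)$ such that \eqref{heat} has a bounded solution on $[0,T]$ with $\|y(\cdot,T)-u_1\|_{L^\infty(\Omega)}\le\varepsilon$.
\item[(ii)] For every trajectory $y^\star$ of \eqref{heat}, with any bounded initial datum and bounded control, there is $f\in L^\infty(q_T)$ such that \eqref{heat} has a bounded solution on $[0,T]$ with $y(\cdot,T)=y^\star(\cdot,T)$. In particular, if $g(0)=0$, then $u_0$ can be driven to zero in time $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Call an open set $W\subset\Omega$ \emph{removable} if $\cA(O\cup W)\subset\cA(O\cup\omega)$ for every open $O\subset\Omega$. Open subsets and finite unions of removable sets are removable. Let $U\supset\omega$ be the union of all removable sets. By compactness, every open set with closure in $U$ is removable.

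Suppose that $U\ne\Omega$. Since $\Omega$ is connected, there are an open ball $B_0\subset U$ with $\overline{B_0}\subset\Omega$ and a point $x_0\in\partial B_0\setminus U$. Take a copy of $(\cC,\cC^+,V)$ scaled by a factor $R\le1$. Place it so that $e_1$ is the inward normal to $B_0$ at $x_0$, and the point $(3\kappa/8,0)$ is sent to $x_0$.

The copy of $\cC^+$ has diameter $O(R)$ and lies at distance $\kappa R/8$ from the tangent plane at $x_0$, on the side of $B_0$. For $R$ small, its closure is therefore contained in $B_0$, and the closure of the copy of $\cC$ is contained in $\Omega$. Rigid motions preserve the equation. The parabolic scaling replaces $g$ by $R^2g$, which satisfies \eqref{H0} with the same $\alpha$. Since $\kappa$ depends only on $d$ and $\alpha$, Proposition \ref{move} applies. The copy of $\cC^+$ is removable, hence so is the copy of $V$. This contradicts $x_0\notin U$.

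Thus $U=\Omega$, and $\cA(W)\subset\cA(\omega)$ for every open $W$ with $\overline W\subset\Omega$. By density we may assume that $u_1\in C_c^\infty(\Omega)$. The function $(1-t/T)e^{t\Delta}u_0+(t/T)u_1$, where $e^{t\Delta}$ is the Dirichlet semigroup, is a trajectory with a bounded source on $\Omega$. Multiply this source by $1_W$ and let $W$ exhaust $\Omega$. By stability, $u_1\in\cA(\omega)$.

(ii) Apply (i) on $(0,T/2)$. We can thus make $z_0:=(y-y^\star)(\cdot,T/2)$ as small as we wish in $L^\infty(\Omega)$. We conclude on $(T/2,T)$ by the classical local argument, which we recall. Let $M$ be a Lipschitz constant of $g$ on $\{|r|\le\|y^\star\|_\infty+1\}$. By \cite[Section 3]{FCZ}, there is a constant $C$ such that, for each potential $a$ with $\|a\|_\infty\le M$, the Dirichlet problem
$$\cH z+az=f_11_\omega,\qquad z(\cdot,T/2)=z_0,\qquad z(\cdot,T)=0$$
has a solution with $\|f_1\|_\infty+\|z\|_\infty\le C\|z_0\|_\infty$. We arrange that $C\|z_0\|_\infty\le1$.

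Consider the pairs $(z,a)$ with $|a|\le M$, $|z|\le1$ and $|\cH z|\le M+1$, where $z$ takes the above initial and boundary values. They form a convex set, compact for the $L^2$ topology on $z$ and the weak-$*$ topology on $a$. Send $(z,a)$ to the set of all $(\tilde z,\tilde a)$ in this set such that $\tilde z$ solves the above problem with potential $a$ and $\|f_1\|_\infty\le1$, and $\tilde az=g(y^\star+z)-g(y^\star)$. This set-valued map has non-empty convex values and a closed graph. The Kakutani--Fan theorem gives a fixed point. Then $y^\star+z$ is the required solution on $(T/2,T)$.
\end{proof}

\section{Comments}\label{sec5}

\paragraph{Optimality of the exponent.} Let $p>2$ and $g(r)=\int_0^{|r|}\ln^p(1+\sigma)\,d\sigma$. Then $|G(r)|\le r^2\ln^p(1+|r|)$. If $\Omega\setminus\overline\omega$ contains a ball, some initial data blow up before time $T$ whatever the control \cite[Theorem 1.1]{FCZ}. So the power $2$ of the logarithm in \eqref{H0} cannot be increased.

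\paragraph{Weakening of the condition \eqref{H0}.} The estimate \eqref{Gamma} is needed only along a sequence $s\to\infty$. Theorem \ref{main} therefore remains true if
$$\liminf_{A\to\infty}\ \frac1{\ln^2A}\max_{1\le|r|\le A}\frac{|G(r)|}{r^2}<\infty .$$
It suffices to take $\alpha$ larger than this limit and $s=\lfloor(\ln A-2)/(2\kappa)\rfloor$ along a minimizing sequence.

\paragraph{Link with the constructive approach.} The conclusion of \cite{LM} asks whether a suitable choice of parameters can make a fixed point operator contracting. Propositions \ref{carrier} and \ref{wave} come from contractions whose constants are independent of the size of $g$ and $g'$, although the solutions reach the size $e^{\kappa s}$. The matching in Proposition \ref{move} and the final local step, however, use compactness. We obtain no useful bound on the cost of the control, because each application of Proposition \ref{move} depends on the Lipschitz constant of $g$ on the range of the previous trajectory.

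\paragraph{Role of the autonomy and of the dimension.} The coefficient $\Gamma$ is independent of $\phi$, and is modulated neither in time nor along the front, because $g$ depends only on $y$. The argument does not apply to a general $g(x,t,y)$. The assumption $d\ge2$ provides an exponentially growing harmonic function without critical points, which does not exist on the line.

\section{Conclusions}\label{sec6}

In dimension at least two, the bound $G(r)=O(r^2\ln^2|r|)$ on the primitive of a locally Lipschitz nonlinearity implies the global controllability of \eqref{heat} for bounded data, however large or oscillatory $g$ may be. Two questions seem natural. The first is whether \eqref{H0} can be replaced by the divergence of $\int^\infty(\max_{|\sigma|\le r}|G(\sigma)|)^{-1/2}dr$. Our method would require a solution whose frequency increases with the depth. The second is whether a least-squares method written for $\Phi$, rather than for $y$, gives a practical algorithm under \eqref{H0}.

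\end{document}
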